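# The breakdown point of MedQn is intractable unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

### with an exact formula for MedkMAD

**Abstract.** Location-Dispersion estimators fit a scale-shape model by matching the median and a robust dispersion. For one of them, MedQn, Ruckdeschel and Horbenko (2012) had no expression for the finite sample breakdown point and simulated it.

We consider the Weibull, Gamma and generalized Pareto models, the last with unrestricted shape. Unless FPT = W[1], for no $\gamma>0$ can a polynomial-time algorithm find this breakdown point to within $n^{-\gamma}$ at every sample of size $n$. The same holds for its expectation under an arbitrary histogram density, and for solving the sparsest subgraph problem on unit interval graphs exactly.

For MedkMAD we give an exact formula at tie-free samples of odd size, which corrects the published one. At shape $0.7$ and $k=10$ its limits are 26–29% rather than 45–49%. The breakdown point of MedQn is asymptotically lower still.

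## 1 Introduction

Anyone who fits a loss distribution robustly wants to know how many wrong records the fit can survive. In scale-shape models the answer, the finite sample breakdown point (FSBP) of Donoho and Huber (1983), depends on the sample. This led Ruckdeschel and Horbenko (2012), RH below, to introduce its expectation, the EFSBP.

RH study the Location-Dispersion (LD) estimators of Marazzi and Ruffieux (1999). They combine the median with an asymmetric MAD, called kMAD, or with Sn or Qn of Rousseeuw and Croux (1993). For MedkMAD they state a counting formula, while for MedSn and MedQn they rely on simulation. At $n=1000$, MedQn comes out best in their generalized Pareto and Weibull cases. The natural improvement would therefore be a formula for MedQn.

We show that, under a standard complexity assumption, no such formula can be evaluated efficiently at all samples. This holds in the Weibull, Gamma and unrestricted generalized Pareto cases, even if errors far larger than $n^{-1/2}$ are allowed. The statistic Qn itself takes only $O(n\log n)$ operations.

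Hardness results in robust statistics usually need growing dimension. Examples are Bernholt (2006) on computing estimators and Moitra and Rohatgi (2023) on deleting observations to overturn a regression. For univariate monotone M-estimators, Ke and Avella Medina (2026) give explicit sample-wise breakdown formulae. Our data are univariate as well.

The difficulty lies in deleting points on a line so that few close pairs remain, which is the sparsest subgraph problem on unit interval graphs. Watrigant et al. (2016) prove NP-hardness on the larger class of chordal graphs. On unit interval graphs they give an approximation scheme and leave the exact complexity open. A recent preprint, arXiv:2612.07972, concerns editing points on a line to reach prescribed proximity counts. We have not seen its results and cannot exclude overlap with Corollary 4.6.

Section 2 fixes the models, the estimators and the complexity assumptions, and Section 3 defines breakdown. Section 4 gives the formula for MedkMAD, bounds for MedQn and MedSn, and the main result, Theorem 4.3. All proofs are in Appendix A.

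## 2 Model Setting

### 2.1 Scale-Shape Families and LD Estimators

We consider three families on $(0,\infty)$ with scale $\beta$ and shape $\xi$: Weibull, Gamma, and the generalized Pareto distribution (GPD) with c.d.f. $1-(1+\xi x/\beta)^{-1/\xi}$, $\xi\in\mathbb R$.

Throughout, $n=2h-1\ge3$ is odd and $\hat m=x_{(h)}$ is the median. The dispersion $\hat s$ is one of the following.

- **kMAD**, for $k>0$, is the least $t$ such that $[\hat m-t,\hat m+kt]$ contains at least $h$ observations.
- **Sn** is $\operatorname{med}_i\operatorname{med}_j|x_i-x_j|$.
- **Qn** is the $\binom h2$-th smallest of the distances $|x_i-x_j|$, $i<j$.

The LD estimator equates $\hat q=\hat s/\hat m$ with its population version $q(\xi)$, and then finds $\beta$ from the median.

### 2.2 Model of Computation

Algorithms are deterministic and read rational numbers in binary. We use two standard assumptions, of which the second implies the first.

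- **FPT ≠ W[1].** Equivalently, cliques of size $j$ in graphs with $\nu$ vertices cannot be detected in time $f(j)\nu^{O(1)}$ for any computable $f$ (Downey and Fellows 1995).
- **The Exponential Time Hypothesis (ETH).** It implies that 3-colourability cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001).

## 3 Global Robustness: Breakdown of LD Estimators

In our three families, RH take $q$ to be a continuous bijection of the shape range onto $(0,1)$; they check its monotonicity graphically. The estimate then stays in a compact set of parameters exactly when $(\hat m,\hat q)$ stays in a compact subset of $(0,\infty)\times(0,1)$. We adopt this criterion as the definition, so no proof below depends on monotonicity.

**Definition 3.1.** Let $x$ consist of $n$ distinct positive numbers. An *$r$-modification* replaces at most $r$ of them by arbitrary positive values. The FSBP is $\varepsilon_n^*(x)=r/n$ for the largest $r$ such that the pairs $(\hat m,\hat q)$ of all $r$-modifications lie in one compact subset of $(0,\infty)\times(0,1)$. The EFSBP $\bar\varepsilon_n^*(F)$ is its expectation for an i.i.d. sample from a continuous law $F$.

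Two facts are immediate. For $r<h$, every $r$-modification satisfies

$$x_{(h-r)}\le\hat m\le x_{(h+r)}.\tag{3.1}$$

If $x$ and $x'$ differ in $d$ observations, then

$$|\varepsilon_n^*(x)-\varepsilon_n^*(x')|\le d/n.\tag{3.2}$$

## 4 Calculation of (E)FSBP and Its Limits

### 4.1 Explicit Results

**Proposition 4.1 (Breakdown for MedkMAD).** *For MedkMAD,*

$$\varepsilon_n^*(x)=\tfrac1n\,\#\{1\le r\le h-2:\ x_{(h+r)}<(k+1)\,x_{(h-r)}\}.$$

*For $F$ in any of the three families, $\bar\varepsilon_n^*(F)$ converges to the root $\varepsilon$ of $F^{-1}(\frac12+\varepsilon)=(k+1)F^{-1}(\frac12-\varepsilon)$.*

Proposition 5.2 of RH instead counts the observations in $(\hat m,(k+1)\hat m]$. The contamination used there leaves the median fixed, and it can be much cheaper to lower the median at the same time.

**Proposition 4.2 (Bounds for MedQn and MedSn).** *Let $F$ have median $m$ and a positive, decreasing density $f$ on $(0,\infty)$, and let $0<\varepsilon<\frac12$. Then $\limsup_n\bar\varepsilon_n^*(F)\le\varepsilon$*

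*(a) for MedQn, if $\mu=F^{-1}(\frac12-\varepsilon)$ satisfies $2\mu<m$ and $4\mu\int_m^\infty f^2<\varepsilon^2$;*

*(b) for MedSn, if $x=F^{-1}(\frac12+\varepsilon)$ satisfies $F(x+m)-F(x-m)<\frac12$.*

**Evaluations at the reference model.** The table gives percentages at $\xi=0.7$, $k=10$. Our entries refer to $n\to\infty$. The values simulated by RH for $n=1000$ (their Table 3) are in parentheses.

| Model | MedkMAD | MedQn | MedSn |
|---|---|---|---|
| GPD, $\xi\in\mathbb R$ | 29.0 (44.75) | ≤ 27 (49.75) | ≤ 10 (21.86) |
| Weibull | 26.4 (47.55) | ≤ 26 (49.01) | ≤ 10 (19.77) |
| Gamma | 28.9 (49.46) | ≤ 28 (49.16) | ≤ 10 (24.13) |

Row by row, the conditions in (a) follow from

- $\mu<0.287,\ 0.158,\ 0.110$,
- $m>0.89,\ 0.59,\ 0.40$,
- $\int_m^\infty f^2<0.058,\ 0.103,\ 0.170$.

The integral equals $2^{-2.7}/2.7$ for the GPD. In the other two cases it is at most $f(m)/4$, because the hazard rate decreases. The left sides in (b) are $0.44$, $0.39$ and $0.46$.

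### 4.2 The Lower Bound for MedQn

A *histogram law* is a finite mixture of uniform laws on intervals in $(0,\infty)$, with rational weights and endpoints.

**Theorem 4.3.** *Fix $\gamma>0$ and consider two tasks for MedQn.*

*(a) Given an odd number $n$ of distinct positive rationals, compute $\varepsilon_n^*$ with error at most $n^{-\gamma}$.*

*(b) Given an odd $n$ in unary and a histogram law $F$, compute $\bar\varepsilon_n^*(F)$ with error at most $n^{-\gamma}$.*

*Unless FPT = W[1], neither task can be solved in time polynomial in the input length $\ell$. Under ETH, neither can be solved in time $\exp\big(O((\log\ell)^{1+c})\big)$, where $c>0$ is an absolute constant.*

**The source problem.** We reduce from a *matching problem*. It has $K\ge2$ variables $t_1,\dots,t_K\in\{1,\dots,N\}$, $N\geq2$, and $K$ constraints

$$\pi_e(t_{a_e})=\pi'_e(t_{a'_e}),\qquad a_e<a'_e,\qquad e=1,\dots,K,$$

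where $\pi_e,\pi'_e$ are given maps of $\{1,\dots,N\}$ into itself. A quantity is *moderate* if its absolute value is at most $2^{K^C}N^C$ for an absolute constant $C$.

**Close pairs.** A *configuration* $P$ is a finite multiset of rationals, no two at distance exactly $1$. Two points are *close* if their distance is less than $1$. Let $M$ be the 0–1 matrix of closeness, with ones on the diagonal, and put

$$\Pi(y)=\tfrac12y^\top My,\qquad |y|=\sum_py_p .$$

A subset with indicator $y$ contains $\Pi(y)-|y|/2$ close pairs.

**Proposition 4.4 (Encoding by close pairs).** *From a matching problem one can compute, in moderate time, a configuration $P$, a moderate integer $\lambda\ge1$ and a moderate $E\in\frac12\mathbb Z$ with the following properties.*

*(i) If the problem is solvable, then $\Pi(y)-\lambda|y|\le E$ for some $y\in\{0,1\}^P$.*

*(ii) Otherwise $\Pi(y)-\lambda|y|\ge E+1$ for all $y\in[0,1]^P$.*

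The obstacle is that many constraints must pass through the same stretch of the line, where all nearby points interact. We store each variable in a chain of masses that vary like $t,-t,t,-t,\dots$, so that they cancel when seen from outside. Small prescribed defects in this cancellation act on a common background of points. We choose the defects so that the background transmits exactly the desired interactions.

**Proposition 4.5 (Encoding by breakdown).** *Let $P$ be a configuration, let $r$ be even with $2\le r\le|P|$, and let $1/\eta$ be a positive integer. One can compute in polynomial time a histogram law $F$ with $J=1+36r^2+|P|$ components and the following property.*

*Let $Z\ge7|P|$ be a multiple of $12r/\eta$, and put $n=2Z(2r+|P|)+1$. Call a tie-free sample* proportional *if it has one point in the leftmost component and its other $n-1$ points are allocated to the components exactly according to their weights. At every proportional sample, MedQn satisfies:*

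*(i) $n\varepsilon_n^*<rZ$, if some $y\in\{0,1\}^P$ with $r$ zeros has $\Pi(y)\le r^2/4-\frac12$;*

*(ii) $n\varepsilon_n^*\ge(r+\eta)Z$, if all $y\in[0,1]^P$ with $|y|\ge|P|-r-\eta$ have $\Pi(y)\ge(r+\eta)^2/4+\frac14$.*

The closeness graph of a configuration is a unit interval graph. Trying all subset sizes in Proposition 4.4 therefore also gives the following.

**Corollary 4.6.** *The two conditional time bounds of Theorem 4.3 hold for the following task: given a unit interval graph and a number $s$, find $s$ vertices that span the fewest edges.*

## Conclusion

Two LD estimators with similar definitions behave very differently in the three families considered. The FSBP of MedkMAD can be read off the ordered sample. That of MedQn cannot be approximated to within any negative power of $n$ in polynomial time, unless FPT = W[1].

This is a worst-case statement. It does not exclude fast methods for typical samples from the ideal model, and the expectation in Theorem 4.3(b) is not taken under that model. The theorem does not cover the GPD restricted to $\xi>0$, the generalized extreme value family, or MedSn.

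At the three reference laws, Propositions 4.1 and 4.2 nevertheless identify the winner. MedkMAD with $k=10$ has asymptotically the highest EFSBP of the three estimators.

## A Proofs

### Proof to Proposition 4.1

With $h-1$ replacements we can create $h$ equal values, and then kMAD vanishes. So let $1\le r\le h-2$. The median is controlled by (3.1). Any $h$ points of a modification include two original ones, so kMAD stays away from $0$. Only $\hat q\to1$ can cause breakdown.

Suppose $x_{(h+r)}<(k+1)x_{(h-r)}$. Every $r$-modification has at least $h$ points in $[x_{(1)},x_{(h+r)}]$. By (3.1),

$$\hat q\le\max\Big\{1-\frac{x_{(1)}}{x_{(h+r)}},\ \frac1k\Big(\frac{x_{(h+r)}}{x_{(h-r)}}-1\Big)\Big\}<1 .$$

Otherwise, replace $x_{(h-r+1)},\dots,x_{(h)}$ by a small $\delta>0$. The median becomes $\mu=x_{(h-r)}$, and at most $h-1$ points remain in $(\delta,(k+1)\mu)$. Hence kMAD is at least $\mu-\delta$, and $\hat q\to1$ as $\delta\to0$.

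This proves the formula. The ratio $F^{-1}(\frac12+\varepsilon)/F^{-1}(\frac12-\varepsilon)$ increases strictly and continuously from $1$ to $\infty$. The limit follows from consistency of sample quantiles and dominated convergence. ∎

### Proof to Proposition 4.2

We show that almost surely, for large $n$, $\varepsilon n+O(1)$ replacements drive $\hat q$ to $1$. The reverse Fatou lemma then gives the claim.

(a) Take an even $r=\varepsilon n+O(1)$ and put $\mu_n=x_{(h-r)}$, so that $\mu_n\to\mu$. Replace half of $x_{(h-r+1)},\dots,x_{(h)}$ by $\delta$ and half by $\mu_n$. The new median is $\mu_n$.

Count the pairs at distance less than $\mu_n-\delta$. There are at most $\binom h2-r^2/4$ among the lowest $h$ points. As $2\mu<m$, there are eventually none between these points and the rest. Among the rest there are at most

$$n^2\int_m^\infty\big(F(x+\mu)-F(x)\big)f(x)\,dx+o(n^2)\le n^2\mu\int_m^\infty f^2+o(n^2),$$

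uniformly in $\delta$. The total is eventually below $\binom h2$, so Qn is at least $\mu_n-\delta$.

(b) Replace the $\lfloor\varepsilon n\rfloor$ observations following the median by large, widely separated values, and replace $x_{(1)}$ by $\delta$. The median is unchanged.

The function $F(x+m)-F(x-m)$ decreases for $x\ge m$. By Glivenko–Cantelli, eventually all $h-1$ upper points have inner median at least $\hat m$. The point $\delta$ has inner median $\hat m-\delta$. Hence Sn is at least $\hat m-\delta$. ∎

### Proof to Proposition 4.4

**Step 1: the background matrix.** Put $L=(2K+3)(K+1)$ and $D=15K$. Split vectors in $\mathbb R^{KL}$ into $L$ blocks of length $K$. *Gap* $c$ lies between blocks $c$ and $c+1$, and $b_c$ is the indicator vector of these two blocks.

With $c_a=(2K+3)a$, variable $a$ owns the two *end gaps* $c_a$ and $c_a+2K+1$, and the $2K$ *inner gaps* between them.

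Let $T$ be the $K\times K$ matrix with $T_{jj'}=1$ for $j'\le j$ and $0$ otherwise. Let $M_0$ be symmetric and block tridiagonal, with all-ones diagonal blocks. Its block $(c,c+1)$ is $T-I$ if $c$ is an end gap, and $T$ otherwise. Put

$$H=DI+M_0-\sum_{c\text{ end}}b_cb_c^\top .$$

Row sums give $\|M_0\|\le3K$ and $\|\sum_cb_cb_c^\top\|\le4K$. Therefore

$$H\succeq8K\,I,\qquad \Big\|\sum_cd_cb_c\Big\|^2\le4K\sum_cd_c^2 .\tag{A.1}$$

The blocks of $H$ just above the diagonal are $T$ or $-T^\top$, so they are invertible.

**Lemma A.1.** *One can compute in moderate time moderate rationals $g_c(t)$, for inner gaps $c$ and $1\le t\le N$, with the following property. Put $u_a(t)=\sum_cg_c(t)b_c$, summed over the inner gaps of $a$. Then for all $t_1,\dots,t_K$,*

$$\sum_{a<a'}u_a(t_a)^\top H^{-1}u_{a'}(t_{a'})=\sum_e\pi_e(t_{a_e})\,\pi'_e(t_{a'_e}).\tag{A.2}$$

The proof uses two classical ideas: the product form of inverses of block tridiagonal matrices (see Meurant 1992), and the eigenvector test for observability (Hautus 1969).

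*Proof.* Let $\mathcal W$ consist of all $w$ such that $Hw$ vanishes on blocks $2,\dots,L-1$. Any two consecutive blocks of $w$ can be prescribed freely and determine $w$. So $\dim\mathcal W=2K$.

Let $v_e$ be the vector whose first block is the $e$-th unit vector and for which $Hv_e$ vanishes on blocks $1,\dots,L-1$. Let $v'_e$ be the $e$-th column of $H^{-1}$, for $e\le K$. These $2K$ vectors lie in $\mathcal W$. They form a basis: in a vanishing linear combination, the first block of its image under $H$ gives the coefficients of the $v'_e$, and then its own first block gives those of the $v_e$.

Suppose $u$ is supported on blocks $\le c$ and $u'$ on blocks $\ge c$. The vector $w=H^{-1}u'$ has first block $(v_e'^\top u')_e$, and $Hw$ vanishes before block $c$. Thus $w=\sum_e(v_e'^\top u')v_e$ on blocks $\le c$, and

$$u^\top H^{-1}u'=\sum_e(v_e^\top u)(v_e'^\top u').\tag{A.3}$$

We claim that $w\in\mathcal W$ vanishes if $b_c^\top w=0$ for all inner gaps $c$ of one variable $a$. List the entries of blocks $c_a+1,\dots,c_a+2K+1$ as a scalar sequence. The equations of all these blocks except the first and the last read

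$$Dw_i+\sum_{|j|\le K}w_{i+j}=0.\tag{A.4}$$

Extend the sequence to a solution of (A.4) on $\mathbb Z$. On the $2K$-dimensional space of solutions, let $\sigma$ be the shift by $K$, and let $B$ be the sum of the entries in blocks $c_a+1$ and $c_a+2$. By assumption $B(\sigma^jw)=0$ for $0\le j<2K$. By Cayley–Hamilton this holds for all $j\ge0$.

If the sequence is nonzero, the complex span of the $\sigma^jw$ therefore contains an eigenvector $v$ with $\sigma v=\rho v$, $\rho\ne0$, and $B(v)=0$. Subtracting consecutive equations (A.4) gives

$$(D+\rho)\,v_{i+1}=(D+\rho^{-1})\,v_i .$$

The two coefficients cannot both vanish, as $D>1$. Since $v\ne0$, neither does, and $v_i=v_0\zeta^i$ for some $\zeta\neq0$. Now $B(v)=0$ forces $\zeta^{2K}=1$. Then (A.4) gives $D\le2K+1$, a contradiction. So $w$ vanishes on two consecutive blocks, and the claim follows.

Consequently, for each $a$, the $2K\times2K$ matrix of inner products of its inner $b_c$ with our basis is invertible. Choose the $g_c(t)$ so that

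$$v_e^\top u_a(t)=\pi_e(t)\,\mathbf 1\{a=a_e\},\qquad v_e'^\top u_a(t)=\pi'_e(t)\,\mathbf 1\{a=a'_e\}.$$

Then (A.3) yields (A.2). The matrix $H$ has order $O(K^3)$ and integer entries of size $O(K)$. By Cramer's rule, all the vectors and inverse matrices above have entries of $K^{O(1)}$ bits. So the $g_c(t)$ are moderate. ∎

**Step 2: sites on the line.** Put $\tau=1/(20L)$. Place *background sites* at $c+\theta_c+j\tau$ for $1\le c\le L$ and $1\le j\le K$. Here $\theta_1=0$, and $\theta_{c+1}-\theta_c$ is $\tau/2$ at end gaps and $-\tau/2$ at all others. Block $c$ lies within $0.05$ of $c$, and the closeness matrix of these sites is $M_0$.

In each gap $c$ owned by a variable, place two more sites, at $c+0.3+c\tau$ and $c+0.6+c\tau$. Both are close to all of blocks $c$ and $c+1$, and to no other background site.

The sites of variable $a$ form its *chain*, numbered $i=0,\dots,4K+3$ from the left. Two distinct chain sites are close exactly when they are consecutive in the same chain. No two sites are at distance $1$.

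**Step 3: an energy with convex site costs.** We give each site a real coordinate and a convex cost $\varphi$ on an interval, and consider

$$\mathcal E(z)=\tfrac12z^\top Mz+\sum_{\text{sites }p}\varphi_p(z_p).$$

Let $\kappa>0$ be small. For $1\le i\le4K+2$, site $i$ of chain $a$ has $N$ *nodes*, indexed by $t=1,\dots,N$. The node is $(-1)^it+\kappa g_c(t)$ if the site is the left one in an inner gap $c$, and $(-1)^it$ otherwise. Put

$$\psi_a(t)=\frac{\kappa^2}2\Big(\sum_{e:a_e=a}\pi_e(t)^2+\sum_{e:a'_e=a}\pi'_e(t)^2+u_a(t)^\top H^{-1}u_a(t)-2\sum_cg_c(t)^2\Big),$$

with $c$ running over the inner gaps of $a$. Let $\omega=1/100$. Choose $1/\kappa$ to be a moderate integer such that

$$\sum_a\max_t\,2\kappa^2\sum_cg_c(t)^2\le\omega^2,\qquad\sum_a\max_t|\psi_a(t)|\le\omega^2.\tag{A.5}$$

The costs are as follows.

- A background site has cost $Dz^2/2$ on $[-1,1]$.
- The two outer sites of a chain have cost $0$ on $[-N-1,N+1]$.
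- Every other chain site has as its cost the piecewise linear interpolant of $z^2/2$ at its nodes, on their convex hull.
- At site $1$ of chain $a$ we add the piecewise linear function with value $\psi_a(t)$ at the node $-t$. The sum is convex, since its second differences are at least $1-4\omega^2$.

We claim that

$$\min\mathcal E=\frac{\kappa^2}2\min_{t_1,\dots,t_K}\sum_e\big(\pi_e(t_{a_e})-\pi'_e(t_{a'_e})\big)^2.\tag{A.6}$$

Write $w$ for the background coordinates and put $s_{a,i}=z_{a,i}+z_{a,i+1}$. Let $d_c$ be the sum of the two chain coordinates in gap $c$; it is one of the $s_{a,i}$. Let $\Psi$ be the sum of the added functions, and let $X$ be the total excess of the interpolants over $z^2/2$.

Between consecutive nodes $z^-<z^+$ this excess is $\frac12(z-z^-)(z^+-z)$. It is therefore at least one eighth of the distance to the nearest node. Expanding the energy gives

$$\mathcal E=\tfrac12w^\top(DI+M_0)w+\sum_cd_c\,b_c^\top w+\tfrac12\sum_{a}\sum_{i=0}^{4K+2}s_{a,i}^2+X+\Psi .$$

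Ignore for the moment the intervals of the outer and background sites. Minimizing over the outer sites gives $d_c=-b_c^\top w$ at the end gaps. Minimizing over $w$ then gives $w=-H^{-1}u$, where $u=\sum_{c\text{ inner}}d_cb_c$. What remains is

$$\tilde{\mathcal E}=R(s)+X+\Psi,\qquad R(s)=\tfrac12\|s\|^2-\tfrac12u^\top H^{-1}u,$$

where $s$ now collects the $s_{a,i}$ with $1\le i\le4K+1$. By (A.1), the Hessian of $R$ lies between $\frac12I$ and $I$.

Call a state *pure* if in each chain $a$ all non-outer sites are at their nodes with a common index $t_a$. By (A.5), a pure state has $\|s\|\le\omega$. By (A.1) we then have $\|w\|\le\omega$ and $|b_c^\top w|\le\omega$, so the ignored interval constraints hold. By (A.2) and the choice of $\psi_a$, the energy of a pure state is the expression minimized in (A.6). It remains to show that a minimizer of $\tilde{\mathcal E}$ is pure.

Comparison with any pure state shows that a minimizer has $\frac14\|s\|^2+X\le\frac52\omega^2$. Hence $\|s\|\le4\omega$, and every coordinate is within $20\omega^2\le\omega$ of a node. The indices of these nodes at consecutive sites differ by at most $8\omega<1$, so they agree.

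Let $\Delta$ be the $\ell^1$ distance from the minimizer to this nearby pure state. In passing from the pure state to the minimizer:

- $X$ rises by at least $\Delta/8$;
- $R$ falls by at most $2\omega\Delta$, since it is convex and its gradient at the pure state has norm at most $\omega$;
- $\Psi$ falls by at most $2\omega^2\Delta$.

So $\Delta=0$, which proves (A.6). Thus $\min\mathcal E$ is $0$ for a solvable problem and at least $\kappa^2/2$ otherwise.

**Step 4: linear costs.** Let $\nu$ be the number of sites. Take a moderate $A\ge1$ such that all intervals lie in $[-A,A]$ and all costs are $A$-Lipschitz. Put $Y=\lceil20\nu^2A/\kappa^2\rceil$.

If site $p$ has the interval $[\alpha_p,\alpha'_p]$, substitute $z_p=\alpha_p+n_p/Y$. Then

$$Y^2\mathcal E=\tfrac12\sum_{p,p'}M_{pp'}n_pn_{p'}+\sum_p\tilde\varphi_p(n_p)+C_0,$$

where the $\tilde\varphi_p$ are convex, $\tilde\varphi_p(0)=0$, and $C_0$ is moderate.

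Replace site $p$ by $\lfloor Y(\alpha'_p-\alpha_p)\rfloor$ copies, and give the $j$-th copy the *price* $\tilde\varphi_p(j)-\tilde\varphi_p(j-1)$. By convexity, weights in $[0,1]$ on these copies with sum $n_p$ cost at least $\tilde\varphi_p(n_p)$. Equality holds for the indicator of an initial segment.

Call the new configuration $P_0$, and round the prices to integers $\phi_p$. This changes any total price by at most $\nu AY$. Moving a minimizer of $\mathcal E$ to the grid costs at most $\nu(\nu+1)AY$ in $Y^2\mathcal E$. Therefore $\Pi(y)+\phi^\top y+C_0$ is

- at most $3\nu^2AY$ for some 0–1 vector $y$, if the problem is solvable;
- at least $Y^2\kappa^2/2-\nu AY\ge9\nu^2AY$ on all of $[0,1]^{P_0}$, otherwise.

These bounds differ by more than $2$.

**Step 5: equal prices.** Perturb $P_0$, without changing closeness, so that no two points differ by an integer. Choose $0<\iota<\frac14$ so that every such difference is more than $3\iota$ away from $\mathbb Z$. Put

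$$W=|P_0|+\max_p|\phi_p|+1,\qquad S=\sum_{p\in P_0}(W+\phi_p),\qquad\lambda=S+W .$$

For each $p\in P_0$, add $W+\phi_p$ copies of the *comb* $\{p\pm(2j-1-\iota):1\le j\le L\}$. The result is a configuration $P$ of moderate size.

The open intervals of radius $1$ around the points of this comb cover $(p-\iota,p+\iota)$ twice and everything else at most once. They cover each other point of $P_0$ exactly once. No added point lies in any of the intervals $(p-\iota,p+\iota)$.

An added point is therefore close to at most $S+|P_0|<\lambda$ points, itself included. Raising its weight to $1$ can only decrease $\Pi(y)-\lambda|y|$. A point $p\in P_0$ is close to exactly $S+W+\phi_p=\lambda+\phi_p$ added points.

When all added weights are $1$, the function $\Pi(y)-\lambda|y|$ thus equals $\Pi+\phi^\top y$ on $P_0$, plus a computable moderate constant. Step 4 now provides $E$. ∎

### Proof to Proposition 4.5

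Choose a rational $0<\theta<0.1$ such that no distance in $P$ lies in $[1-3\theta,1+3\theta]$. Translate $P$ beyond $72r^2+4$. The law $F$ has the following components, with weights proportional to the stated masses:

- the interval $[1-\theta,1]$, with mass $r+|P|$;
- the *buffers* $[2j+1,2j+1+\theta]$, $1\le j\le36r^2$, each with mass $1/(12r)$;
- the intervals $[p,p+\theta]$, $p\in P$, each with mass $1$.

Here $h=Z(2r+|P|)+1$. A proportional sample has $h-rZ$ points in the first interval, $3rZ$ in the buffers, and $Z$ for each $p\in P$.

(i) Let $\mu$ be the largest observation in the first interval. Take the $rZ$ observations that belong to the zeros of $y$. Replace half of them by a small $\delta$ and half by $\mu$, so that the median becomes $\mu$.

Count the pairs at distance less than $\mu-\delta$. They occur within the lowest $h$ points, within single buffers, and within the retained part of $P$. Their number is at most

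$$\Big(\binom h2-\frac{r^2Z^2}4\Big)+\frac{Z^2}8+Z^2\Pi(y)<\binom h2 .$$

So Qn is at least $\mu-\delta$, and $\hat q\to1$ as $\delta\to0$.

(ii) Put $r'=(r+\eta)Z$, so that $r'\le2rZ\le h-2$. Choose $0<\delta<\theta$ below half the least distance between observations. Consider any $r'$-modification. By (3.1), its median lies between $1-\theta$ and the end of the last buffer.

Each new point is within $\delta$ of at most one original point. Hence at most $\binom{r'+1}2<\binom h2$ pairs have distance below $\delta$, and Qn is at least $\delta$.

Among the lowest $h$ points, a pair at distance greater than $\hat m-\delta$ has one member in $(0,\delta)$ and one in $(\hat m-\delta,\hat m]$. These disjoint intervals together contain at most one original point. So there are at most $(r'+1)^2/4$ such pairs.

Let $y_p$ be the retained fraction of the observations belonging to $p$. Then $|y|\ge|P|-r-\eta$. These observations lie above the median. The number of their pairs at distance at most $1-2\theta\le\hat m-\delta$ is

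$$Z^2\Pi(y)-\frac{Z|y|}2\ \ge\ \frac{r'^2}4+\frac{Z^2}4-\frac{Z|P|}2\ \ge\ \frac{(r'+1)^2}4,$$

where the last step uses $Z\ge7|P|$ and $r'\le2|P|Z$.

Altogether at least $\binom h2$ pairs have distance at most $\hat m-\delta$. So Qn lies in $[\delta,\hat m-\delta]$ for every $r'$-modification, and there is no breakdown. ∎

### Proof to Theorem 4.3 and Corollary 4.6

**Padding.** Take $P,\lambda,E$ from Proposition 4.4. For each $s=0,\dots,|P|$, choose the least $j\ge2$ such that

$$r=|P|-s+j\ \text{ is even}\qquad\text{and}\qquad d=r^2/2-1-2E-2\lambda s-\lambda^2\ge0 .$$

Form $P_s$ by adding to $P$ a cluster of $\lambda+j$ coincident points and $d$ single points. Place these $d+1$ locations at distance at least $2$ from each other and from $P$. Put $\eta=1/(4(\lambda+r))$.

Suppose the matching problem is solvable. Take $y$ from Proposition 4.4(i) and $s=|y|$. Extend $y$ by keeping $\lambda$ points of the cluster and all single points. The extended vector has $r$ zeros, and

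$$\Pi\le E+\lambda s+\lambda^2/2+d/2=r^2/4-\tfrac12 .$$

So Proposition 4.5(i) applies for this $s$.

Suppose it is not solvable. For every $s$ and every $y\in[0,1]^{P_s}$, minimizing over the parts separately gives

$$\Pi(y)-\lambda|y|\ge E+1-\lambda^2/2+d\,(\tfrac12-\lambda).$$

If $|y|\ge|P_s|-r-\eta=s+\lambda+d-\eta$, this implies

$$\Pi(y)\ge r^2/4+\tfrac12-\lambda\eta\ge(r+\eta)^2/4+\tfrac14 .$$

So Proposition 4.5(ii) applies for every $s$.

**Accuracy.** The two bounds on $\varepsilon_n^*$ in Proposition 4.5 differ by

$$\eta Z/n\ge\Gamma:=\eta/(7|P_s|).$$

The number $1/\Gamma$ is moderate and does not depend on $Z$.

The component counts of an i.i.d. sample from $F$ are multinomial. By Cauchy–Schwarz, on average at most $\sqrt{Jn}+1$ changes turn it into a proportional sample. By (3.2), $\bar\varepsilon_n^*(F)$ obeys the same two bounds up to an error of $(\sqrt{Jn}+1)/n$.

Choose $Z$ so that this error and $n^{-\gamma}$ are both below $\Gamma/5$. An algorithm for (a), applied to any rational proportional sample, then distinguishes the two cases. So does an algorithm for (b). Running it for all $s$ decides the matching problem. The inputs have length $\ell$ with

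$$\log\ell=O(K^C+\log N),\tag{A.7}$$

where $C$ is absolute and the implied constant depends on $\gamma$. The logarithm of the time needed to build them obeys the same bound.

For the corollary, the sparsest subgraphs of all sizes give the minimum of $\Pi(y)-\lambda|y|$ over $\{0,1\}^P$. This also decides the matching problem, and (A.7) again holds.

**Cliques.** To detect a clique of size $j$ in a graph with $\nu$ vertices, use $j$ variables ranging over the vertices. For each pair of them, add a variable ranging over the ordered pairs of adjacent vertices, and two constraints that match its endpoints.

By repeating values and constraints and adding unused variables, we may take $K=j^2$ and $N=\nu^2$. By (A.7), a polynomial-time algorithm would detect cliques in time $2^{j^{O(1)}}\nu^{O(1)}$. This gives FPT = W[1].

**Colourings.** Split the $\nu$ vertices of a graph into $j$ groups of nearly equal size. Use one variable for each group, ranging over its 3-colourings. Use one for each pair of groups, ranging over the proper 3-colourings of their union; if there is none, reject. The constraints require the restrictions to agree. Here $K=j^2$ and $\log N=O(\nu/j)$.

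Put $c=1/(2C+1)$ and $j=\lceil\nu^{c}\rceil$. Then (A.7) gives $\log\ell=O(\nu^{1-c})$. Time $\exp(O((\log\ell)^{1+c}))$ would thus decide 3-colourability in time $\exp(O(\nu^{1-c^2}))$, contrary to ETH. ∎

## References

Bernholt T (2006) Robust estimators are hard to compute. Technical report, Universität Dortmund

Donoho DL, Huber PJ (1983) The notion of breakdown point. In: A Festschrift for Erich L. Lehmann. Wadsworth, pp 157–184

Downey RG, Fellows MR (1995) Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor Comput Sci 141:109–131

Geometric graph editing on the line with prescribed proximity counts (2026). arXiv:2612.07972

Hautus MLJ (1969) Controllability and observability conditions of linear autonomous systems. Indag Math 31:443–448

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? J Comput Syst Sci 63:512–530

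Ke T, Avella Medina M (2026) The threshold breakdown point. arXiv:2605.04317

Marazzi A, Ruffieux C (1999) The truncated mean of an asymmetric distribution. Comput Stat Data Anal 32:79–100

Meurant G (1992) A review on the inverse of symmetric tridiagonal and block tridiagonal matrices. SIAM J Matrix Anal Appl 13:707–728

Moitra A, Rohatgi D (2023) Provably auditing ordinary least squares in low dimensions. ICLR

Rousseeuw PJ, Croux C (1993) Alternatives to the median absolute deviation. J Am Stat Assoc 88:1273–1283

Ruckdeschel P, Horbenko N (2012) Yet another breakdown point notion: EFSBP. Metrika 75:1025–1047; arXiv:1005.1480

Watrigant R, Bougeret M, Giroudeau R (2016) Approximating the sparsest k-subgraph in chordal graphs. Theory Comput Syst 58:111–132
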